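# The Exact Convergence Rate of Tensor Factorization with Normalized Smoothing Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth double core tensor (DCOT) factorization completes a tensor by minimizing a penalized loss that fits each entry to similar observed entries. We determine how accurate such an estimator can be. Let the tensor have bounded rank and be $\alpha$-Hölder, $\alpha\le1$, in regularly spread side information whose mode dimensions have maximum $d$ and sum $D$. About $m$ entries, a small fraction of the total, are observed with unknown probabilities that agree up to a constant factor. We allow all nonnegative normalized weights that do not increase when observations are added, and all penalties, convex or not. Neither may depend on the observed values. Under Gaussian noise, the best worst-case root mean square error in this family has exact order $m^{-\alpha/\max\{2\alpha+d,D\}}$. A Gaussian kernel with a rank constraint attains it, which improves the known exponent. For $D>2\alpha+d$, the whole family is polynomially worse than minimax. The lower bound $m^{-\alpha/D}$ already holds on a two-parameter family of rank-one tensors. It extends to Bernoulli losses, and to Poisson and Gamma losses with means bounded away from zero.

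**Keywords:** Tensor completion, smoothing loss functions, side information, nonconvex penalties, lower bounds

## 1. Introduction

Low-rank factorization is a standard tool for completing multi-way data (Kolda and Bader, 2009). In many applications, the indices of each mode also carry side information, such as user covariates, time stamps or group labels. Entries with similar side information tend to have similar values, so it is natural to combine factorization with smoothing.

Dai et al. (2019) did this for matrices by smoothing the loss function. Tarzanagh and Michailidis (2022), henceforth TM, developed the approach for tensors. Their smooth DCOT estimator compares each fitted entry with the observed entries, using Kronecker similarity weights normalized to sum to one. The framework accommodates general similarities, several likelihoods, and nonconvex penalties on the cores and factors.

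For Gaussian data with $m$ observations, TM obtain the rate $m^{-\alpha/(2\alpha+1)}$ up to a logarithm. Their design assumption makes the side information one-dimensional in total, and their variance bound does not use the low rank. This leaves open the true rate of the estimator, and how much a better similarity or penalty could gain.

We answer both questions for bounded ranks, $0<\alpha\le1$, and sparse sampling with comparable probabilities. Let the side information of mode $n$ have dimension $d_n$, and put $d=\max_n d_n$ and $D=\sum_n d_n$. Our *main contributions* are:

**I.** A lower bound for *every penalty*. For each monotone normalized smoother, we construct sampling probabilities and rank-one tensors on which every penalized estimator has worst-case error at least $cm^{-\alpha/D}$. The probabilities can be within any fixed factor of uniform, and the tensors vary along only one mode. The penalty may depend on the pattern of observed entries, but not on their values.

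**II.** A matching upper bound for Gaussian data. With the Gaussian kernel used by TM, the rank-constrained global minimizer has error $O(m^{-\alpha/\max\{2\alpha+d,D\}})$, without logarithmic factors. This is the exact rate of the family. For Lipschitz tensors with one scalar covariate per mode, the family contains a rate-optimal estimator for orders two and three, and for no higher order.

**III.** A second lower bound, for Gaussian data and kernels, that holds under *uniform sampling*. When $D>2\alpha+d$, there is a rank-one truth such that, with high probability, every nearby low-rank tensor has a larger loss than the zero tensor. This covers tuning by grid search and, for convex core penalties minimized at zero, all stationary points.

### 1.1 Related Literature

It is known that low rank can remove the curse of dimensionality from smooth estimation; see Koltchinskii and Rangel (2013), Vandermeulen and Ledent (2021), and Chhor et al. (2024). Those works use other estimators. Our question is how much of this gain is available through a smoothing loss.

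For Gaussian data, smooth DCOT is a penalized projection of a Nadaraya–Watson fit. Mammen et al. (2001) study such projections in general. Projection onto additive functions in a product norm gives marginal integration (Linton and Nielsen, 1995). Its difficulty with many covariates is well recognized, and Mammen et al. (1999) and Hengartner and Sperlich (2005) give alternatives. Matching estimators have a related bias, governed by the distance between neighbors (Abadie and Imbens, 2006; Holzmann and Meister, 2024; Jin, 2026). These bias analyses treat particular weighting rules. Our bound holds for all monotone rules, and survives every subsequent penalty.

The treatment of penalties rests on the classical fact that proximal maps are subgradients of convex functions, even for nonconvex penalties (Gribonval and Nikolova, 2020). Related symmetry requirements appear in the admissibility theorem of Cohen (1966) and in work on denoisers (Reehorst and Schniter, 2019). Celentano and Montanari (2022) and Liu (2026) prove lower bounds over classes of penalties in other models. Our upper bound combines the PAC-Bayesian argument of Aden-Ali (2025) with a heavy–light splitting in the spirit of Friedman et al. (1989). Boedihardjo (2024) gives a related tensor norm bound for independent entries, whereas smoothing produces dependent entries.

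Section 2 defines the estimators, and Section 3 gives the lower bound for all penalties. Section 4 derives the exact rate, Section 5 treats uniform sampling and tuning, and Section 6 concludes. Proofs are in the Appendices.

**Notation.** Entries are indexed by $i=(i_1,\dots,i_N)\in\mathcal I=[I_1]\times\cdots\times[I_N]$, with $N\ge2$. We use the normalized inner product $\langle\mathcal Z,\mathcal Z'\rangle=|\mathcal I|^{-1}\sum_i z_iz'_i$ and its norm $\|\cdot\|$. The all-ones tensor is $\mathbf 1$, and scalar functions act entrywise. "Rank at most $R$" means that every multilinear rank is at most $R$. The injective norm $\|\mathcal T\|_{\rm inj}$ is the largest inner product of $\mathcal T$ with a unit rank-one tensor. An orthonormal Tucker expansion gives

$$\langle\mathcal T,\mathcal Z\rangle\le R^{N/2}\|\mathcal T\|_{\rm inj}\|\mathcal Z\|\qquad\text{if }\mathcal Z\text{ has rank at most }R.\tag{1}$$

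Positive constants $c,C$ depend only on the observation model and on the parameters $N,A,d_1,\dots,d_N,\alpha,b,R$ introduced below.

## 2. Penalized Smoothing Estimators

The side information of mode $n$ defines a pseudometric $\rho_n\le1$ on $[I_n]$. Subject labels can be included by placing different subjects at distance one.

**Assumption 1.** There are $A\ge1$, $d_1,\dots,d_N>0$ and a resolution $r_0>0$ such that, for all $n$, $y\in[I_n]$ and $0<r\le1$,

$$A^{-1}r^{d_n}\le \frac{|\{y':\rho_n(y,y')\le r\}|}{I_n}\le A\max\{r,r_0\}^{d_n}.$$

Covariates on a regular grid in a $d_n$-dimensional cube satisfy this assumption, with $r_0$ the largest mesh. Noninteger dimensions are also allowed.

**Assumption 2.** Each entry $i$ belongs to the observed set $\Omega$ independently, with unknown probability $\pi_i\in[(1-b)p,(1+b)p]$. Here $p=m/|\mathcal I|$, and $b\in(0,1)$ is fixed. Moreover, $m\ge m_0$ and $mr_0^D\le c_0$, for a sufficiently large constant $m_0$ and a sufficiently small constant $c_0$.

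We call such $\pi$ *admissible*. For grids of equal mesh, the last condition says that at most a small constant fraction of the entries is observed. In general it gives $p\le A^Nc_0$, so we may assume $\pi_i\le1/2$.

**Assumption 3.** Given $\Omega$, the observations $x_j$, $j\in\Omega$, are independent. Their densities belong to a nondegenerate exponential family $\exp\{x\theta(z)-B(z)\}$, with $z=z_j^*$. The parameter $z$ ranges over an interval $T\supseteq[1/4,3/4]$. On $T$, the function $\theta$ is Lipschitz and twice continuously differentiable, has $\theta'>0$, and takes values in the interior of the natural parameter space.

This includes the four likelihoods of TM. For Gaussian data with fixed variance $\sigma^2$, and for Bernoulli data with the logit link, $T=\mathbb R$. For Poisson and Gamma data with mean $z$, take $T=[z_{\min},\infty)$ with fixed $z_{\min}\in(0,1/4]$.

The true tensor $\mathcal Z^*$ lies in the class $\mathbb H_R$ of tensors that have rank at most $R$, have entries in $T\cap[-1,1]$, and satisfy

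$$|z_i-z_j|\le\sum_{n=1}^N\rho_n(i_n,j_n)^\alpha.\tag{2}$$

Throughout, $0<\alpha\le1$. We measure accuracy by

$$\operatorname{Risk}(\widehat{\mathcal Z};\mathcal Z^*,\pi)=\big(E\|\widehat{\mathcal Z}-\mathcal Z^*\|^2\big)^{1/2}.$$

TM display their error as an average over $\Omega$. Their proof uses the average over all entries, as we do.

### 2.1 Smoothing Weights

**Definition 1 (Monotone Smoother).** A *smoother* assigns to each nonempty $\Omega$ weights $s_{ij}(\Omega)\ge0$, for $i\in\mathcal I$ and $j\in\Omega$, with $\sum_{j\in\Omega}s_{ij}(\Omega)=1$. It is *monotone* if

$$s_{ij}(\Omega')\le s_{ij}(\Omega)\qquad\text{whenever }j\in\Omega\subseteq\Omega'.$$

We set $s_{ij}=0$ for $j\notin\Omega$ and write $(Sx)_i=\sum_js_{ij}x_j$.

Every positive similarity $\kappa$ gives a monotone smoother,

$$s_{ij}=\frac{\kappa(i,j)}{\sum_{j'\in\Omega}\kappa(i,j')}.$$

No symmetry, decay or Kronecker structure is needed. Similarities with zeros are included by taking the limit of $\kappa+\delta$ as $\delta\downarrow0$. Nearest-neighbor averages with a fixed number of neighbors and fixed tie-breaking are monotone, as are fixed mixtures of monotone smoothers. The *Gaussian smoother* $S_h$ uses the Kronecker similarity

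$$\kappa(i,j)=e^{-\rho(i,j)^2/h^2},\qquad \rho(i,j)^2=\sum_n\rho_n(i_n,j_n)^2.$$

### 2.2 Loss Functions and Penalties

The smoothing loss of TM is

$$F(\mathcal Z)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sum_{j\in\Omega}s_{ij}\{B(z_i)-x_j\theta(z_i)\}=\langle B(\mathcal Z),\mathbf 1\rangle-\langle Sx,\theta(\mathcal Z)\rangle.$$

For Gaussian data we use the equivalent form $F(\mathcal Z)=\|\mathcal Z-Sx\|^2$.

**Definition 2 (Penalized Smoothing Estimator).** A *penalty* is any function $J:T^{\mathcal I}\to\mathbb R\cup\{+\infty\}$ such that $F+J$ attains a finite minimum for all data with $\Omega\ne\emptyset$. It may depend on $\Omega$, but not on the values $x_j$. A *penalized smoothing estimator* is a measurable choice of minimizer. We set it to zero when $\Omega=\emptyset$.

DCOT writes $\mathcal Z=(\mathcal G+\mathcal H)\times_1\mathbf U^{(1)}\cdots\times_N\mathbf U^{(N)}$, ties slices of $\mathcal H$ within subjects, and penalizes the cores and factors. Its global minimizers are covered by letting $J(\mathcal Z)$ be the infimum of the total penalty over the representations of $\mathcal Z$. The same construction covers CP, tensor train and additive models.

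## 3. A Lower Bound for All Penalties

Given a tensor $\mathcal V$ and $\epsilon>0$, consider the two-parameter family

$$\mathcal Z_q=\tfrac12\mathbf 1+q_1\mathcal V+q_2\epsilon\mathbf 1,\qquad q\in Q=[0,1]^2.\tag{3}$$

**Theorem 3 (Lower Bound).** Suppose Assumptions 1–3 hold, and fix a monotone smoother. There are an admissible $\pi$ and a family (3) contained in $\mathbb H_1$, with $\mathcal V$ depending on only one index, such that for every penalty

$$\sup_{q\in Q}\operatorname{Risk}(\widehat{\mathcal Z};\mathcal Z_q,\pi)\ge c\,m^{-\alpha/D}.$$

The constant $c$ depends on neither the smoother nor the penalty.

The penalty may even be chosen with knowledge of $\pi$ and $\mathcal V$. The theorem follows from two lemmas. The first says that no penalty can correct the change that smoothing makes to the mean of a tensor.

**Lemma 4.** Suppose Assumption 3 holds. Fix a nonempty $\Omega$, a smoother, a penalty, and $\mathcal V$ with $\max_i|v_i|\le\epsilon\le1/10$. Let $e(q)$ be the risk at $\mathcal Z_q$ conditional on $\Omega$. If $e$ is finite on the boundary $\partial Q$, then

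$$\int_{\partial Q}e(q)\,|dq|\ge c\,|\langle S\mathcal V-\mathcal V,\mathbf 1\rangle|-C\epsilon^2.$$

The idea is that $\theta(\widehat{\mathcal Z})$ is a subgradient of a convex function of $Sx$. Its line integral around a closed curve therefore vanishes. The corresponding integral for the true tensors does not.

The second lemma says that every monotone smoother changes the mean of some very simple tensor.

**Lemma 5.** Suppose Assumptions 1–2 hold. For every monotone smoother, there are an admissible $\pi$ and a tensor $\mathcal V$ that depends on one index, satisfies (2), has $\max_i|v_i|\le m^{-\alpha/D}$, and obeys

$$E\big[\mathbb 1_{\{\Omega\neq\emptyset\}}\langle S\mathcal V-\mathcal V,\mathbf 1\rangle\big]\ge c\,m^{-\alpha/D}.$$

**Remark 6.** Theorem 3 is not explained by loss of information. For the Gaussian kernel and distinct Euclidean covariates, the map $x\mapsto S_hx$ is injective. The theorem also applies to marginal integration with any monotone pilot smoother, because the tensors in (3) are additive.

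## 4. The Exact Convergence Rate

In this section and the next, $x_j=z_j^*+\varepsilon_j$ with independent $\varepsilon_j\sim\mathcal N(0,\sigma^2)$.

**Theorem 7 (Upper Bound).** Suppose Assumptions 1–2 hold and the data are Gaussian. Use the smoother $S_h$ with $0<h\le1$, and a nonrandom penalty $J\ge0$ that is infinite outside the tensors of rank at most $R$. Put $\tau=\max\{h,m^{-1/D}\}$. Then, for all $\mathcal Z^*\in\mathbb H_R$ and all admissible $\pi$,

$$\operatorname{Risk}(\widehat{\mathcal Z};\mathcal Z^*,\pi)\le C\Big(\tau^\alpha+\frac1{\sqrt{m\tau^{d}}}\Big)+\sqrt{J(\mathcal Z^*)}.$$

The rank constraint reduces the dimension in the variance term from $D$ to $d$. However, the effective bandwidth $\tau$ stops decreasing at $m^{-1/D}$, the typical distance to the nearest observed entry.

For comparison, we record the minimax benchmark. Its proof uses standard arguments.

**Proposition 8.** Under Assumptions 1–2 with Gaussian data, some estimator has risk at most $C(\log m/m)^{\alpha/(2\alpha+d)}$, uniformly over $\mathbb H_R$ and admissible $\pi$. If $r_0\le m^{-1/(2\alpha+d)}$, every estimator has worst-case risk at least $cm^{-\alpha/(2\alpha+d)}$.

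**Corollary 9 (Exact Rate).** Under Assumptions 1–2 with Gaussian data,

$$\inf_{\widehat{\mathcal Z}}\ \sup_{\mathcal Z^*\in\mathbb H_R,\ \pi}\operatorname{Risk}(\widehat{\mathcal Z};\mathcal Z^*,\pi)\asymp m^{-\alpha/\max\{2\alpha+d,\,D\}}.$$

The supremum is over admissible $\pi$, and the infimum is over penalized smoothing estimators with monotone smoothers. The rate is attained by DCOT with ranks $R$, zero tuning parameters, and the Gaussian smoother with $h=m^{-1/(2\alpha+d)}$.

The table lists the exponents for $\alpha=1$ and one scalar covariate per mode, on sufficiently fine grids. The first row is the classical exponent of Stone (1982).

| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| Smoothness alone | $1/4$ | $1/5$ | $1/(N+2)$ |
| Low rank, best monotone smoother and penalty | $1/3$ | $1/3$ | $1/N$ |
| Low rank, best estimator | $1/3$ | $1/3$ | $1/3$ |

**Remark 10.** Assumption 5 of TM requires the summed covariate distance between two entries to have a continuous density bounded away from zero. Under our Assumption 1, this distance is at most $r$ with probability of order $r^D$, for $r_0\le r\le1$. Their condition thus corresponds to $D=1$. In that case $d<1$, and Corollary 9 strictly improves their exponent $\alpha/(2\alpha+1)$.

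With one scalar covariate per mode, $D=N$ and their condition fails. Corollary 9 shows that their exponent remains attainable exactly when $N\le2\alpha+1$. For matrices, the estimator attaining the rate is a truncated singular value decomposition of $S_hx$.

## 5. Uniform Sampling, Tuning and Stationary Points

Theorem 3 uses nonuniform sampling and concerns global minimizers with tuning fixed in advance. TM select their tuning parameters by grid search, and their algorithm seeks a stationary point. For the Gaussian smoother, the lower bound extends to this setting and holds for each admissible $\pi$, including the uniform one.

**Theorem 11.** Suppose Assumptions 1–2 hold, the data are Gaussian, and $D>2\alpha+d$. Put

$$\zeta=\frac{\min\{d_1,\dots,d_N,\ D-2\alpha-d\}}{2D}.$$

Fix an admissible $\pi$ and a set $H\subset(0,1]$ of at most $m^\zeta$ bandwidths. There is $\mathcal Z^*\in\mathbb H_1$ such that the following holds with probability at least $1-Cm^{-\zeta}$. For every $h\in H$ and every $\mathcal Z$ of rank at most $R$,

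$$\|\mathcal Z-S_hx\|\le\|S_hx\|\quad\Longrightarrow\quad\|\mathcal Z-\mathcal Z^*\|\ge c\,m^{-\alpha/D}.$$

**Remark 12.** Suppose the DCOT core penalties are convex and minimized at zero, as the ridge, lasso and group lasso penalties are. With the factors fixed, the objective is convex in $(\mathcal G,\mathcal H)$. A stationary point therefore does at least as well as zero cores, so $F(\widehat{\mathcal Z})\le F(0)$. Theorem 11 applies simultaneously to all such stationary points with ranks at most $R$. The penalty levels, the ranks and $h\in H$ may be chosen in any way, even with knowledge of $\mathcal Z^*$.

## 6. Conclusion

For bounded ranks and Gaussian data, penalized monotone smoothing has worst-case exponent $\alpha/\max\{2\alpha+d,D\}$. The Gaussian kernel and a rank constraint already attain it, so no other similarity or penalty in this family improves the exponent. The estimator in Proposition 8 uses the unnormalized weights $\mathbb 1_{\{i=j\}}$, which shows that the limitation disappears when normalization is dropped.

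We have not treated signed weights or growing ranks, and we have no matching upper bound for the non-Gaussian losses. For $N\ge3$, Theorem 7 concerns a global minimizer and gives no guarantee on computing time.

## Appendix A. Nets

An *$r$-net* of mode $n$ is a maximal subset of $[I_n]$ with pairwise distances greater than $r$. Every index is within distance $r$ of the net. For a scale $t$ and a center $a$, define the bump

$$\phi_a(y)=(2-\rho_n(y,a)/t)_+.$$

Volume comparison in Assumption 1 gives two facts.

**(N1)** An $r$-net has at most $C\max\{1,r^{-d_n}\}$ points. If $r\ge r_0$, any ball of radius $4r$ contains at most $C$ of them.

**(N2)** If $r_0\le t\le1/4$, a $4t$-net has at least $ct^{-d_n}$ points. Its bumps have disjoint supports. Each support contains a fraction at most $Ct^{d_n}$ of the indices, and each bump has mean square of order $t^{d_n}$.

The bumps are $1/t$-Lipschitz. Hence a sum $\chi$ of the bumps in (N2), with arbitrary signs, satisfies

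$$|\chi|\le2,\qquad|\chi(y)-\chi(y')|\le4(\rho_n(y,y')/t)^\alpha.\tag{4}$$

## Appendix B. The Lower Bound for All Penalties

### Proof of Lemma 4

Let $s_j$ denote the tensor $(s_{ij})_{i\in\mathcal I}$, and put

$$\Phi(x)=-\min_{\mathcal Z}\{F(\mathcal Z)+J(\mathcal Z)\},\qquad g_j(x)=\langle s_j,\theta(\widehat{\mathcal Z}(x))\rangle.$$

Using the minimizer for one data vector as a competitor for another gives

$$\sum_j(x'_j-x_j)g_j(x)\le\Phi(x')-\Phi(x)\le\sum_j(x'_j-x_j)g_j(x').\tag{5}$$

Let $\Psi(\mathcal Z)=E_{\mathcal Z}\Phi(x)$, and fix $\mathcal Z=\mathcal Z_q$ with $q\in\partial Q$. Since $e(q)<\infty$ and $\theta$ is Lipschitz, each $g_j$ is square integrable. By (5), $\Phi\in L^{3/2}$. The observations have exponential moments, so Hölder's inequality shows that $\Psi$ is continuously differentiable near $\mathcal Z$ and can be differentiated under the expectation.

Let $x'$ be an independent copy of $x$. Write $\delta_j=x_j-x_j'$, and let $x^{(j)}$ be $x$ with $x_j$ replaced by $x_j'$. For $j\in\Omega$,

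$$\partial_j\Psi=\theta'(z_j)\operatorname{Cov}(x_j,\Phi(x))=\tfrac12\theta'(z_j)\,E\big[\delta_j\{\Phi(x)-\Phi(x^{(j)})\}\big].$$

By (5), the difference in braces equals $\delta_j$ times a number between $g_j(x)$ and $g_j(x^{(j)})$. The mean function $\mu(z)=E_zx$ satisfies $\mu'(z_j)=\frac12\theta'(z_j)E\delta_j^2$. Since $x$ and $x^{(j)}$ are exchangeable,

$$\big|\partial_j\Psi-\mu'(z_j)\langle s_j,\theta(\mathcal Z)\rangle\big|\le C\,E\big[\delta_j^2\langle s_j,|\widehat{\mathcal Z}(x)-\mathcal Z|\rangle\big].$$

Sum over $j$ and apply Cauchy–Schwarz. The weights in each row sum to one, so $E\|\sum_j\delta_j^2s_j\|^2\le\max_jE\delta_j^4\le C$. Therefore

$$\sum_{j\in\Omega}\big|\partial_j\Psi-\mu'(z_j)\langle s_j,\theta(\mathcal Z_q)\rangle\big|\le Ce(q).$$

Now integrate counterclockwise around $\partial Q$. We have $\oint d\Psi=0$ and $|dz_j|\le\epsilon|dq|$, which gives

$$\Big|\oint\langle S\,d\mu(\mathcal Z_q),\theta(\mathcal Z_q)\rangle\Big|\le C\epsilon\int_{\partial Q}e(q)\,|dq|.\tag{6}$$

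Subtracting the constant $\theta(1/2)\mathbf 1$ from $\theta(\mathcal Z_q)$ does not change the loop integral. A Taylor expansion at $1/2$ then shows that this integral equals

$$\mu'(\tfrac12)\theta'(\tfrac12)\oint\langle S\mathcal V\,dq_1+\epsilon\mathbf 1\,dq_2,\ q_1\mathcal V+q_2\epsilon\mathbf 1\rangle+O(\epsilon^3).$$

Here $\oint q_1dq_1=\oint q_2dq_2=0$ and $\oint q_1dq_2=-\oint q_2dq_1=1$. The remaining integral is thus $\epsilon\langle\mathcal V-S\mathcal V,\mathbf 1\rangle$. Since $\mu'(1/2)\theta'(1/2)>0$, dividing (6) by $\epsilon$ proves the lemma. ∎

### Proof of Lemma 5

Put $w_j(\Omega)=|\mathcal I|^{-1}\sum_is_{ij}(\Omega)$, so that $\langle S\mathcal V,\mathbf 1\rangle=\sum_jw_jv_j$. These weights are nonnegative and monotone, and their sum is $\mathbb 1_{\{\Omega\ne\emptyset\}}$. Let $t=\eta m^{-1/D}$, for a small constant $\eta\le1$ chosen below. We take $c_0\le\eta^D$, so that $t\ge r_0$.

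*Step 1: a random design.* Take a $t$-net in each mode and define

$$\psi_{n,a}(y)=\phi_a(y)\Big/\Big(\sum_{a'}\phi_{a'}(y)^2\Big)^{1/2}.$$

The denominator is at least one. By (N1), the unit vector $\psi_n(y)=(\psi_{n,a}(y))_a$ has at most $C$ nonzero coordinates. Consequently,

$$\|\psi_n(y)\|_1\le C,\qquad\|\psi_n(y)-\psi_n(y')\|_1\le C\min\{1,\rho_n(y,y')/t\}.\tag{7}$$

With independent standard Gaussians $\gamma_{n,a}$, set

$$\Gamma_i=N^{-1/2}\sum_{n,a}\gamma_{n,a}\psi_{n,a}(i_n),\qquad\pi_i=p(1+b\tanh\Gamma_i).$$

Every realization of $\pi$ is admissible. Write $i\sim j$ if $i\ne j$ and $\rho_n(i_n,j_n)<4t$ for all $n$. The covariances $K_{ij}=E\Gamma_i\Gamma_j$ satisfy $K_{ii}=1$ and $0\le K_{ij}\le1$. If $i\ne j$ and $i\not\sim j$, one mode contributes zero, so $K_{ij}\le1-1/N$. Also, for each $j$,

$$p\,|\{i:i\sim j\}|\le Cmt^D=C\eta^D.\tag{8}$$

*Step 2: consequences of monotonicity.* Use independent uniform variables to couple $\Omega^-\subseteq\Omega\subseteq\Omega^+$, where $\Omega^\pm$ have constant sampling probabilities $(1\pm b)p$ and are independent of $\gamma$. Conditioning on whether $j$ is sampled gives

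$$(1\pm b)p\sum_jEw_j(\Omega^\pm\cup\{j\})=P(\Omega^\pm\ne\emptyset).\tag{9}$$

By monotonicity and (9),

$$E[w_j(\Omega)\mid\gamma]\le\bar w_j:=(1+b)p\,Ew_j(\Omega^-\cup\{j\}),\qquad\sum_j\bar w_j\le\frac{1+b}{1-b}.\tag{10}$$

Since $P(i\notin\Omega\mid\gamma)\ge1/2$, we also have $Ew_j(\Omega\setminus\{i\})\le2\bar w_j$.

*Step 3: the bias.* The conditional mean of $w_j(\Omega)$ is a multilinear polynomial in $\pi$. Gaussian integration by parts therefore gives

$$E\sum_jw_j(\Omega)\Gamma_j=bp\sum_iE[\operatorname{sech}^2(\Gamma_i)\,\Delta_i],$$

where

$$\Delta_i=\sum_jK_{ij}\{w_j(\Omega\cup\{i\})-w_j(\Omega\setminus\{i\})\}.$$

For $j\ne i$, let $f_{ij}=w_j(\Omega\setminus\{i\})-w_j(\Omega\cup\{i\})$ be the weight that $j$ loses when $i$ is observed. Monotonicity gives $f_{ij}\ge0$, and normalization gives $\sum_{j\ne i}f_{ij}\le w_i(\Omega\cup\{i\})$. Hence

$$\Delta_i=w_i(\Omega\cup\{i\})-\sum_{j\ne i}K_{ij}f_{ij}\ge\frac1N\Big(w_i(\Omega^+\cup\{i\})-\sum_{j\sim i}w_j(\Omega\setminus\{i\})\Big).$$

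Each $\Gamma_i$ is standard Gaussian and independent of $\Omega^+$. Writing $\gamma_0$ for a standard Gaussian, we obtain from (8)–(10) that

$$E\sum_jw_j(\Omega)\Gamma_j\ge\frac bN\Big(\frac{P(\Omega^+\ne\emptyset)}{1+b}E\operatorname{sech}^2(\gamma_0)-C\eta^D\Big).$$

For a sufficiently small constant $\eta$, the right side is at least a constant $c_1>0$.

*Step 4: selecting one tensor.* Define $\bar\Gamma$ in the same way as $\Gamma$, with each $\gamma_{n,a}$ clipped to $[-L,L]$. The probabilities $\pi$ are unchanged. By (10),

$$E\sum_jw_j(\Omega)|\Gamma_j-\bar\Gamma_j|\le\frac{1+b}{1-b}\big(E(|\gamma_0|-L)_+^2\big)^{1/2}\le\frac{c_1}2$$

for a sufficiently large constant $L$. Moreover, $E\langle\bar\Gamma,\mathbf 1\rangle=0$, $|\bar\Gamma_i|\le CL$, and $P(\Omega=\emptyset)\le e^{-(1-b)m}$. For $m\ge m_0$, it follows that

$$E\big[\mathbb 1_{\{\Omega\ne\emptyset\}}\langle S\bar\Gamma-\bar\Gamma,\mathbf 1\rangle\big]\ge c_1/4.$$

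The tensor $\bar\Gamma$ is a sum of $N$ tensors, each depending on one index. For some summand and some realization of $\gamma$, the corresponding conditional expectation is at least $c_1/(4N)$. Fix this realization and its $\pi$. By (7), the summand is bounded by $CL$, and its increments are at most $CL(\rho_n/t)^\alpha$. Multiplying it by $t^\alpha/(CL)$ gives the required $\mathcal V$. ∎

### Proof of Theorem 3

Take $\pi$ and $\mathcal V$ from Lemma 5, and set $\epsilon=m^{-\alpha/D}\le1/10$. Every $\mathcal Z_q$ depends on one index, satisfies (2), and has entries in $[1/4,3/4]$. Thus it belongs to $\mathbb H_1$.

We may assume that the supremum of the risk is finite. Each $\Omega$ has positive probability, so all conditional risks are then finite. Averaging Lemma 4 over nonempty $\Omega$ and applying Jensen's inequality yields

$$4\sup_q\operatorname{Risk}(\widehat{\mathcal Z};\mathcal Z_q,\pi)\ge c\epsilon-C\epsilon^2.$$

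This proves the claim for $m\ge m_0$. ∎

## Appendix C. The Convergence Rate

We first bound the injective norm of a Gaussian tensor with independent blocks. The bound does not depend on the sizes of the blocks.

**Lemma 13.** Partition each mode into $k$ cells, some possibly empty, and call their products blocks. Let each deterministic tensor $\mathcal W_j$ be supported in one block $a(j)\in[k]^N$. Put

$$v_a=\sum_{j:a(j)=a}\|\mathcal W_j\|^2,\qquad\bar v=\max_{\mathcal F}\Big(\frac1k\sum_{a\in\mathcal F}v_a^3\Big)^{1/3},$$

where $\mathcal F$ ranges over the fibers of $[k]^N$. If $\Xi=\sum_j\xi_j\mathcal W_j$ with independent standard Gaussians $\xi_j$, then $E\|\Xi\|_{\rm inj}^2\le Ck\bar v$.

**Proof.** Give each mode its normalized inner product. Consider vectors $u_1,\dots,u_N$ of norm at most one, and let $u_{n,a}$ be the restriction of $u_n$ to cell $a$.

*Step 1: a variance bound.* We use the PAC-Bayesian argument of Aden-Ali (2025). Fix $\beta,\lambda>0$. Under $Q_u$, draw independent Gaussian vectors with means $u_n$ and covariance $\beta^{-1}\mathrm{Id}$, and let $\Theta$ be their tensor product. Then $E_{Q_u}\Theta=\bigotimes_nu_n$ and $\mathrm{KL}(Q_u\|Q_0)\le N\beta/2$. On cell $a$, the second moment operator of the $n$th vector has norm at most $\|u_{n,a}\|^2+1/\beta$. Hence

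$$\sum_jE_{Q_u}\langle\mathcal W_j,\Theta\rangle^2\le V_\beta(u):=\sum_av_a\prod_n(\|u_{n,a_n}\|^2+1/\beta).$$

The function $f=\lambda\langle\Xi,\Theta\rangle-\frac{\lambda^2}2\sum_j\langle\mathcal W_j,\Theta\rangle^2$ satisfies $E_\xi E_{Q_0}e^f=1$. By Markov's inequality, $\log E_{Q_0}e^f\le x$ with probability at least $1-e^{-x}$. On that event, the Donsker–Varadhan inequality gives $E_{Q_u}f\le N\beta/2+x$ for all $u$.

Consider any fixed set of tuples $u$ on which $V_\beta\le V$. Optimizing $\lambda$ shows that, over this set,

$$P\Big(\sup_u\big\langle\Xi,\textstyle\bigotimes_nu_n\big\rangle>\sqrt{V(N\beta+2x)}\Big)\le e^{-x}.\tag{11}$$

*Step 2: sparse blocks.* Suppose that $v_a\le1$ and that each fiber has at most $\delta k$ nonzero values, where $\delta\le1$. We claim that

$$E\|\Xi\|_{\rm inj}^2\le C\delta^{2/5}k.\tag{12}$$

If $\delta k<1$, then $\Xi=0$. Otherwise put $M=\lceil\sqrt\delta k\rceil\le2\sqrt\delta k$. Split each $u_n$ into a heavy part, on the $M$ cells where its norm is largest, and a light part. The light part has squared norm at most $1/M$ on every cell. Expanding the tensor product gives $2^N$ terms.

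If a term has a light factor, take $\beta=k$ and sum first along the mode of that factor. This gives

$$V_k\le2^{N-1}\delta k(1/M+1/k)\le2^N\sqrt\delta.$$

By (11), the squared supremum of this term has expectation at most $C\sqrt\delta k$.

For the term with only heavy factors, fix the $M$ cells in each mode and discard all other blocks. With $\beta=M$, we have $V_M\le2^N$. A union bound in (11) over the $\binom kM^N$ choices bounds the expected squared supremum by

$$CM\log(ek/M)\le C\sqrt\delta\log(e/\delta)\,k.$$

This proves (12).

*Step 3: general variances.* Group the blocks into those with $v_a\le\bar v$ and those with $4^{l-1}\bar v<v_a\le4^l\bar v$, for $l\ge1$. Group $l$ occupies a fraction at most $64^{-(l-1)}$ of each fiber. Applying (12) to each rescaled group gives

$$\big(E\|\Xi\|_{\rm inj}^2\big)^{1/2}\le C\sqrt{k\bar v}\Big(1+\sum_{l\ge1}2^l2^{-6(l-1)/5}\Big)\le C\sqrt{k\bar v}.\qquad∎$$

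The next lemma bounds the bias and the noise of the Gaussian smoother.

**Lemma 14.** Suppose Assumptions 1–2 hold and the data are Gaussian. Let $0<h\le1$, $\tau=\max\{h,m^{-1/D}\}$ and $\mathcal Z^*\in\mathbb H_R$. Then

$$E\|S_h\mathcal Z^*-\mathcal Z^*\|^2\le C\tau^{2\alpha},\qquad E\|S_h\varepsilon\|_{\rm inj}^2\le\frac{C}{m\tau^d}.$$

**Proof.** Put $\Lambda=m\tau^D\ge1$. Let $\nu_i(r)$ count the observed entries within $\rho$-distance $r$ of $i$. For $r\ge\tau$, its mean is at most $Cmr^D$. If also $r\le\sqrt N$, its mean is at least $cmr^D$.

*Step 1: the weights on a shell.* Shell $l\ge1$ consists of the pairs $(i,j)$ with $(l-1)\tau\le\rho(i,j)<l\tau$. Only shells with $(l-1)\tau\le\sqrt N$ matter. Bounding the normalizing sum from below shows that $s_{ij}\le M_{i,l}$ on shell $l$, where

$$M_{i,l}=\begin{cases}1,&l\le2,\ h<\tau,\\ \min\{1,\ e/\nu_i(\tau)\},&l\le2,\ h=\tau,\\ \min\{1,\ e^{-3(l-1)^2/4}/\nu_i((l-1)\tau/2)\},&l\ge3.\end{cases}$$

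A zero denominator gives the value one. The variable $M_{i,l}$ depends only on which entries within distance $l\tau$ of $i$ are observed.

In the first case $\Lambda=1$. In the other cases, Chernoff's inequality shows that the count is at least half its mean, except with probability $e^{-c\Lambda l^D}$. When it is, $M_{i,l}\le C\Lambda^{-1}e^{-3(l-1)^2/4}$. Thus, in all cases,

$$\|M_{i,l}\|_{L^{6N}}\le C\Lambda^{-1}l^{-D-4}.\tag{13}$$

*Step 2: the bias.* If $\Omega\ne\emptyset$, Jensen's inequality and (2) give

$$|(S_h\mathcal Z^*-\mathcal Z^*)_i|^2\le C\sum_l(l\tau)^{2\alpha}\nu_i(l\tau)M_{i,l}.$$

We have $\|\nu_i(l\tau)\|_{L^2}\le C\Lambda l^D$. By (13), the expectation is at most $C\tau^{2\alpha}\sum_ll^{2\alpha-4}\le C\tau^{2\alpha}$. The event $\Omega=\emptyset$ adds at most $e^{-(1-b)m}\le C\tau^{2\alpha}$.

*Step 3: the noise.* Fix a shell $l$. Partition each mode into cells by assigning each index to a nearest point of an $l\tau$-net. By (N1), there are at most $k=\lceil C\tau^{-d}\rceil$ cells per mode. Also by (N1), a bounded number of colors suffices to color the centers so that any two within distance $4l\tau$ have different colors. Distinct cells of one color are then more than $2l\tau$ apart.

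Fix one color in each mode, and restrict the shell's contribution to $S_h\varepsilon$ to the resulting blocks. The $l\tau$-neighborhoods of these blocks are disjoint. Each $\varepsilon_j$ therefore affects at most one block, and Lemma 13 applies conditionally on $\Omega$, with

$$v_a\le Y_a:=\frac{\sigma^2}{|\mathcal I|}\sum_{i\in a}M_{i,l}.$$

Disjointness of the neighborhoods also makes the variables $Y_a$ independent. A block contains a fraction at most $C(l\tau)^D$ of all entries, so (13) gives

$$\|Y_a\|_{L^{6N}}\le y_l:=Cm^{-1}l^{-4}.$$

For each fiber $\mathcal F$, the Marcinkiewicz–Zygmund inequality yields

$$\Big\|\frac1k\sum_{a\in\mathcal F}(Y_a^3-EY_a^3)\Big\|_{L^{2N}}\le Ck^{-1/2}y_l^3.$$

There are at most $Nk^{N-1}$ fibers. Hence

$$E\bar v^3\le y_l^3+C(Nk^{N-1})^{1/(2N)}k^{-1/2}y_l^3\le Cy_l^3.$$

By Lemma 13, the injective norm of this piece has root mean square at most $C\sqrt{k/m}\,l^{-2}$. Summing over the boundedly many color choices and over $l$ completes the proof. ∎

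### Proof of Theorem 7

Let $\Delta=\widehat{\mathcal Z}-\mathcal Z^*$, which has rank at most $2R$. Optimality and $J\ge0$ imply

$$\|\Delta\|^2\le2\langle S_h\mathcal Z^*-\mathcal Z^*+S_h\varepsilon,\Delta\rangle+J(\mathcal Z^*).$$

This also holds when $\Omega=\emptyset$, since then $S_h=0$ and $\Delta=-\mathcal Z^*$. By (1),

$$\|\Delta\|\le2\|S_h\mathcal Z^*-\mathcal Z^*\|+2(2R)^{N/2}\|S_h\varepsilon\|_{\rm inj}+\sqrt{J(\mathcal Z^*)}.$$

Lemma 14 gives the result. ∎

### Proof of Proposition 8

*Upper bound.* Let $0<t\le1/2$. Rounding every index to a $t$-net changes each entry of a tensor in $\mathbb H_R$ by at most $Nt^\alpha$. The restriction to the nets has rank at most $R$ and mode sizes at most $Ct^{-d}$.

In each mode, take a basis matrix for the fibers and a square row submatrix of maximal absolute determinant. By Cramer's rule, every row is a combination of the selected rows with coefficients in $[-1,1]$. The restriction therefore has a Tucker representation whose core is a subtensor and whose factor entries lie in $[-1,1]$.

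Discretize these parameters at scale $t^\alpha$, and clip the resulting entries to $[-1,1]$. This gives a finite set $\mathbb F$ that approximates $\mathbb H_R$ entrywise within $Ct^\alpha$, with $\log|\mathbb F|\le Ct^{-d}\log(1/t)$.

Let $\widetilde{\mathcal Z}$ be the least squares estimator over $\mathbb F$. It minimizes

$$L(\mathcal Z)=\sum_{j\in\Omega}\{(x_j-z_j)^2-(x_j-z_j^*)^2\}.$$

For each $\mathcal Z\in\mathbb F$,

$$Ee^{-L(\mathcal Z)/(4\sigma^2)}=\prod_j\Big(1-\pi_j+\pi_je^{-(z_j-z_j^*)^2/(8\sigma^2)}\Big)\le e^{-cm\|\mathcal Z-\mathcal Z^*\|^2}.$$

Divide by the right side, sum over $\mathbb F$, and apply Jensen's inequality. This gives

$$cm\,E\|\widetilde{\mathcal Z}-\mathcal Z^*\|^2\le\log|\mathbb F|+\frac{EL(\widetilde{\mathcal Z})}{4\sigma^2}\le\log|\mathbb F|+Cmt^{2\alpha}.$$

Now take $t=(\log m/m)^{1/(2\alpha+d)}$.

*Lower bound.* Use uniform sampling, a mode with $d_n=d$, and $t=m^{-1/(2\alpha+d)}$. With the bumps of (N2), consider the tensors

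$$z_i=c't^\alpha\sum_a\omega_a\phi_a(i_n),\qquad\omega_a\in\{-1,1\}.$$

By (4), they belong to $\mathbb H_1$ for small $c'$. Changing one sign gives Kullback–Leibler divergence at most $Cc'^2mt^{2\alpha+d}\le1$. There are at least $ct^{-d}$ bumps, their supports are disjoint, and each contributes squared separation at least $ct^{2\alpha+d}$. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the worst-case squared risk below by $ct^{2\alpha}$. ∎

### Proof of Corollary 9

The core $\mathcal G$ is unrestricted, so DCOT with zero tuning parameters minimizes $F$ over all tensors of rank at most $R$. For the stated bandwidth, $\tau=m^{-1/\max\{2\alpha+d,D\}}$ and $(m\tau^d)^{-1/2}\le\tau^\alpha$. Theorem 7 gives the upper bound.

If $D\ge2\alpha+d$, Theorem 3 gives the lower bound. Otherwise $r_0\le m^{-1/D}\le m^{-1/(2\alpha+d)}$, and Proposition 8 applies. ∎

## Appendix D. The Lower Bound for a Given Sampling Design

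### Proof of Theorem 11

Let $t=\eta m^{-1/D}$ for a small constant $\eta$, and take $c_0\le\eta^D$. In each mode, let $\chi_n$ be the sum of the bumps of (N2) with independent uniform signs. Set

$$\mathcal V=\chi_1\otimes\cdots\otimes\chi_N,\qquad\mathcal Z^*=2^{-N-1}t^\alpha\mathcal V.$$

By (4), $\mathcal Z^*\in\mathbb H_1$ and $|v_i|\le2^N$. The norm $\|\mathcal V\|$ does not depend on the signs. By (N2), it is at least a constant $c_2>0$ that does not depend on $\eta$.

*Step 1: smoothing removes most of the signal.* Condition on $\Omega$, and suppose $0<|\Omega|\le3m$. This fails with probability at most $Ce^{-cm}$. In the sum

$$\langle S_h\mathcal V,\mathcal V\rangle=|\mathcal I|^{-1}\sum_{i,j}s_{ij}v_iv_j,$$

only pairs with $v_iv_j\ne0$ matter. Each index of such a pair lies in exactly one bump.

First consider the pairs that lie in the same bump in every mode. Then $i$ is within $4t$ of an observed entry in every mode, and the fraction of such $i$ is at most $Cmt^D$. These pairs contribute at most $C\eta^D$, which is below $c_2^2/16$ for small $\eta$.

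Let $Y_h$ be the sum over the remaining pairs. For each such pair $(i,j)$, the indices lie in different bumps in some mode $n$. The expectation of $v_iv_jv_{i'}v_{j'}$ over the signs vanishes unless $i'_n$ lies in one of these two bumps. This holds for a fraction at most $Ct^{d_n}$ of the entries $i'$. Since the weights in each row sum to one,

$$E[Y_h^2\mid\Omega]\le Ct^{\min_nd_n}\le Cm^{-2\zeta}.$$

By Chebyshev's inequality and a union bound, with probability at least $1-Cm^{-\zeta}$,

$$\langle S_h\mathcal Z^*,\mathcal Z^*\rangle\le\tfrac18\|\mathcal Z^*\|^2\qquad\text{for all }h\in H.\tag{14}$$

*Step 2: the noise is small in low-rank directions.* Lemma 14 gives

$$E\|S_h\varepsilon\|_{\rm inj}^2\le Cm^{-1+d/D}\le Cm^{-2\zeta}\|\mathcal Z^*\|^2.$$

Hence, with probability at least $1-Cm^{-\zeta}$,

$$R^{N/2}\|S_h\varepsilon\|_{\rm inj}\le\tfrac18\|\mathcal Z^*\|\qquad\text{for all }h\in H.\tag{15}$$

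By averaging, we can fix the signs so that (14) and (15) hold together with probability at least $1-Cm^{-\zeta}$.

*Step 3: comparison with zero.* Work on this event. Let $\mathcal Z$ have rank at most $R$ and satisfy $\|\mathcal Z-S_hx\|\le\|S_hx\|$, and put $\delta=\|\mathcal Z-\mathcal Z^*\|/\|\mathcal Z^*\|$. Then

$$\|\mathcal Z\|^2\le2\langle S_h\mathcal Z^*,\mathcal Z^*\rangle+2\langle S_h\mathcal Z^*,\mathcal Z-\mathcal Z^*\rangle+2\langle S_h\varepsilon,\mathcal Z\rangle.$$

We have $\|S_h\mathcal Z^*\|\le\max_i|z_i^*|\le C\|\mathcal Z^*\|$. Together with (1), (14) and (15), this shows that for $\delta\le1$,

$$(1-\delta)^2\le\tfrac14+C\delta+\tfrac14(1+\delta).$$

Thus $\delta\ge c$. Since $\|\mathcal Z^*\|\ge cm^{-\alpha/D}$, the theorem follows. ∎
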